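\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{exmp}{Example}

\begin{document}
\title{A Short Achievability Proof for Multi-Access Coded Caching with Secure Delivery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider coded caching with $N$ files, $K$ users and $K$ caches, where each user reads $L<K$ cyclically consecutive caches and the broadcast must tell a wiretapper nothing about the files. We give a short, self-contained proof of the achievable memory-rate trade-off of Namboodiri and Rajan. One broadcast formula gives all the corner points of positive rate, and the only algebra needed is the invertibility of Vandermonde matrices. Since only the total size of the caches matters, their shifted sub-key placement can be replaced by plain copies of the keys, with no increase in memory. We also reprove their constant-factor optimality result for $L\ge K/2$, $N\ge 2K$ and uncoded placement of the files.
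\end{abstract}

\section{Introduction}
Coded caching \cite{MaN} uses content stored in advance to make one transmission useful to several users. In the multi-access network of \cite{HKD}, $K$ users and $K$ caches lie on a cycle, and each user reads $L$ consecutive caches. For a library of $N$ files, Reddy and Karamchandani \cite{ReK} achieve the rate $K(1-iL/K)^2$ at memory $iN/K$, for integers $0\le i\le K/L$.

Delivery that is secure against a wiretapper was studied for dedicated caches in \cite{STC}. Namboodiri and Rajan \cite{NR} show that the above multi-access rate can be achieved securely, with an additional key memory that depends on $\gcd(i,K)$. Their proof has four cases. For $\gcd(i,K)=1$, they tabulate the missing subfiles and permute each row of the table into a symmetric index coding problem. These problems are solved with the adjacent independent row (AIR) matrices constructed in \cite{VaR}. For $\gcd(i,K)>1$, they form groups of users, cut each key into $L+1$ sub-keys, and distribute a shifted sequence of $2K$ sub-keys over the caches.

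We know of no other proof of their theorem. Later work on security uses maximum distance separable (MDS) codes to store keys in a different topology \cite{ChR}, or hides unrequested files from the users themselves \cite{FLLK}.

This paper makes the following contributions.
\begin{itemize}
\item We prove \cite[Theorem~1]{NR} in full from a single broadcast formula (Corollary~\ref{cor} and Section~\ref{Scheme}). The index coding reduction and the AIR matrices are not needed, and security is checked only once.
\item We dispense with the shifted sub-key sequence. Each group's key is copied into one cache for every $L$ users, and rotation evens out the load. This never takes more key memory than in \cite{NR}, and can take less (Theorem~\ref{main}).
\item We prove the optimality gap of \cite[Theorem~2]{NR}, for $L\ge K/2$, $N\ge2K$ and uncoded file placement, including the converse that it quotes from \cite{ReK} (Theorem~\ref{gap}).
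\end{itemize}

The tools themselves are known. From \cite{NR} we keep the groups, their independent one-time pads, and the coded storage of a string needed by all users. For the last we use an MDS code, as in \cite{ChR,FLLK}. Our file placement is the consecutive cyclic placement of \cite{WCW}, in the form given in \cite{KoK}, taken modulo the group size. Delivery by MDS combinations goes back to \cite{BiK}; see also \cite{SDL,ReK}. Repeating content in every $L$-th cache occurs in the colouring scheme of \cite{HKD}, and averaging over symmetries is standard. The simplification comes from applying these last two ideas to the keys, and from choosing a file placement for which the broadcast can be written down directly.

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and $\mathbb Z_n$ for the integers modulo $n$. As usual, $\gcd(0,K)=K$. Sizes are measured in units of one file.

\section{Preliminaries}
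\subsection{Vandermonde Matrices}
Let $\mathbb F$ be the field with $2^{\lceil\log_2K\rceil}$ elements, and fix distinct $\alpha_k\in\mathbb F$, $k\in\mathbb Z_K$. For every $t$-element set $T\subseteq\mathbb Z_K$, the Vandermonde matrix $(\alpha_k^{s-1})_{s\in[t],\,k\in T}$ is invertible (here $0^0=1$). Bit strings are treated as vectors over $\mathbb F$.

\subsection{One-Time Pad}
Let $S$ be a uniform vector over $\mathbb F$, independent of a random variable $\mathbf W$. Then $S+f(\mathbf W)$ is uniform for every value of $\mathbf W$, and so is independent of $\mathbf W$, whatever the function $f$ \cite{Sha}.

\section{System Model}
The model is that of \cite{NR}, with $1\le L<K$. A server holds independent uniform files $\mathbf W=(W_1,\dots,W_N)$ of $F$ bits each, and private randomness independent of them. Users and caches are indexed by $\mathbb Z_K$, and user $k$ reads the caches $k,\dots,k+L-1$.

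In the \emph{placement phase}, cache $c$ receives a string $Z_c$ of size at most $M$. In the \emph{delivery phase}, a demand vector $\mathbf d=(d_k)_{k\in\mathbb Z_K}$ is announced, and the server broadcasts a string $X^{\mathbf d}$ of size $R$. For every $\mathbf d$ and $k$ we require
\begin{align}
H(W_{d_k}\mid Z_k,\dots,Z_{k+L-1},X^{\mathbf d})&=0,\label{dec}\\
I(X^{\mathbf d};\mathbf W)&=0.\label{sec}
\end{align}
The pair $(M,R)$ is \emph{securely achievable} if such a scheme exists for some $F$, or if it is a limit of such pairs. Limits are needed only for memory sharing with irrational weights. By padding, increasing $M$ or $R$ preserves secure achievability.

\section{Main Results}
We state the trade-off in the form that the scheme produces, and then deduce the theorem of \cite{NR}.

\begin{thm}\label{main}
Let $1\le L<K$ and $N\ge1$. For each integer $0\le i<K/L$, put $g=\gcd(i,K)$ and
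\[
\kappa=\begin{cases}K/L&\text{if }g=1,\\
\lceil K/(gL)\rceil&\text{if }g>1.\end{cases}
\]
Then the pair
\begin{equation}\label{pair}
M=\frac{iN}{K}+\kappa\Big(1-\frac{iL}{K}\Big)^2,\quad
R=K\Big(1-\frac{iL}{K}\Big)^2
\end{equation}
is securely achievable. So are $(N/L,0)$ and all convex combinations of these pairs.
\end{thm}

Section~\ref{Scheme} contains the proof.

\begin{cor}[{\cite[Theorem 1]{NR}}]\label{cor}
Let $1\le L<K$ and $N\ge1$. The following pairs, and their lower convex envelope, are securely achievable. Here $i\ge1$ is an integer, $g=\gcd(i,K)$ and $R_i=K(1-iL/K)^2$.
\begin{itemize}
\item $(1,K)$.
\item $\big(\frac{iN}{K}+\frac KL(1-\frac{iL}{K})^2,\ R_i\big)$ if $g=1$.
\item $\big(\frac{iN}{K}+\frac{2K}{g(L+1)}(1-\frac{iL}{K})^2,\ R_i\big)$ if $g>1$.
\item $(N/L,0)$.
\end{itemize}
\end{cor}
\begin{IEEEproof}
It suffices to match or improve each pair by one from Theorem~\ref{main}. The first is \eqref{pair} with $i=0$. Pairs with $iL\ge K$ have $M\ge N/L$ and are covered by $(N/L,0)$. For $iL<K$, the second pair is \eqref{pair}. For the third, put $n=K/g\ge K/i>L$. Then $\kappa=\lceil n/L\rceil\ge2$ and $n\ge(\kappa-1)L+1$, so
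\[
2n-\kappa(L+1)\ge(\kappa-2)(L-1)\ge0.
\]
Thus $\kappa\le\frac{2K}{g(L+1)}$.
\end{IEEEproof}

The last inequality is strict unless $L=1$ or $K/g=L+1$.

\begin{exmp}
Let $K=8$ and $L=i=2$. Each file has four subfiles, and cache $c$ holds those of index $c\bmod 4$. Users $0,1,2,3$ share a key of size $1$, copied into caches $1$ and $3$. Under this key the server sends
\begin{gather*}
W_{d_0,3}+W_{d_1,0}+W_{d_2,1}+W_{d_3,2},\\
\alpha_0W_{d_0,3}+\alpha_1W_{d_1,0}+\alpha_2W_{d_2,1}+\alpha_3W_{d_3,2},
\end{gather*}
and the same two sums with every subfile index lowered by one modulo $4$. In each pair of sums, each of these users knows two terms and solves for the other two. Users $4,5,6,7$ are served likewise, with a second key in caches $5$ and $7$. The rate is $2$. After rotation each cache holds key material of size $1/2$, compared with $2/3$ in \cite{NR}.
\end{exmp}

The file placement is \emph{uncoded} if each cache holds a fixed set of file bits, together with a function of the server's randomness. Let $R^*(M)$ be the infimum of the rates of such schemes that satisfy \eqref{dec}, whether or not they are secure.

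\begin{thm}[{cf.\ \cite[Theorem 2]{NR}}]\label{gap}
Let $K/2\le L<K$ and $N>K$. The lower convex envelope $R_s(M)$ of
\[
(1,K),\quad
\Big(\tfrac NK+\tfrac{(K-L)^2}{KL},\tfrac{(K-L)^2}{K}\Big),\quad
\Big(\tfrac{2N}{K},0\Big)
\]
is securely achievable with uncoded file placement, and
\[
R_s(M)\le 2\,\frac{N+K}{N-K}\,R^*(M)\quad\text{for }1\le M\le\frac{2N}{K}.
\]
The factor is at most $6$ if $N\ge2K$, and at most $4$ if $N\ge3K$.
\end{thm}

The proof is in Appendix~\ref{app}.

\section{Secure Multi-Access Coded Caching Scheme}\label{Scheme}
We prove Theorem~\ref{main}, starting with two observations on storage.

\begin{prop}\label{avg}
The securely achievable pairs form a convex set. A secure scheme of rate $R$, with possibly unequal caches of total size $KM$, makes $(M,R)$ securely achievable.
\end{prop}
\begin{IEEEproof}
Cut the files into parts and run one scheme on each part, with independent randomness. Cache sizes and rates add, and \eqref{dec} holds part by part. The runs are independent, so \eqref{sec} holds too. This gives convexity. For the second claim, run the $K$ cyclic rotations of the scheme on $K$ equal parts. Every cache then has size $M$.
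\end{IEEEproof}

\begin{prop}\label{store}
A string of size $\sigma$ can be made known
\begin{itemize}
\item[(a)] to $n\le K$ consecutive users, by storing $\lceil n/L\rceil$ copies;
\item[(b)] to all users, with total storage $K\sigma/L$.
\end{itemize}
\end{prop}
\begin{IEEEproof}
(a) Any $L$ consecutive users read a common cache, so one copy serves them all.
(b) Cut the string into equal pieces $Y_1,\dots,Y_L$ and store $\sum_s\alpha_c^{s-1}Y_s$ in cache $c$. Each user solves an $L\times L$ Vandermonde system.
\end{IEEEproof}

Part (b), applied to the library, achieves $(N/L,0)$ with an empty broadcast. It remains to achieve \eqref{pair}. Put
\[
n=K/g,\qquad a=i/g,\qquad m=n-aL\ge1,
\]
and divide the users into $g$ groups of $n$ consecutive users.

\subsubsection{Placement Phase}
Cut each file $W_f$ into $n$ equal subfiles $W_{f,j}$, $j\in\mathbb Z_n$. As $n$ divides $K$, user and cache indices can be reduced modulo $n$. For every file, cache $c$ stores the subfiles with indices
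\[
c,\ c+L,\ \dots,\ c+(a-1)L
\]
(none if $a=0$). User $k$ therefore has the indices $k,\dots,k+aL-1$, and lacks exactly the $m$ indices $k-1,\dots,k-m$.

Each group $B$ gets an independent uniform key $S_B=(S_B(r,s))_{r,s\in[m]}$, whose entries have the size of a subfile. Make $S_B$ known to the users of $B$ by Proposition~\ref{store}, using (a) if $g>1$ and (b) if $g=1$. This takes total storage $\kappa$ times the size of the key.

\subsubsection{Delivery Phase}
For every group $B$ and all $r,s\in[m]$, the server sends
\begin{equation}\label{X}
X_B(r,s)=S_B(r,s)+\sum_{k\in B}\alpha_k^{s-1}\,W_{d_k,\,k-r}.
\end{equation}
Fix a user $u\in B$ and $r\in[m]$. As $k$ runs through $B$, the index $k-r$ takes every value in $\mathbb Z_n$ once. So $u$ knows all but $m$ of the subfiles in the sum. After it subtracts the known terms and the key, the equations for $s\in[m]$ form an $m\times m$ Vandermonde system in the remaining subfiles, which include $W_{d_u,u-r}$. Solving it for each $r$ gives $u$ all that it lacks. This proves \eqref{dec}.

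\subsubsection{Proof of Secure Delivery}
The whole broadcast \eqref{X} is a function of $\mathbf W$ plus the uniform vector $(S_B)_B$, which is independent of $\mathbf W$. This is a one-time pad, so \eqref{sec} holds.

\subsubsection{Memory and Rate}
The broadcast has size
\[
R=gm^2/n=K(1-iL/K)^2,
\]
and so do all the keys together. The caches thus hold $KaN/n=iN$ units of subfiles and $\kappa R$ units of key material in total. Proposition~\ref{avg} gives $M=(iN+\kappa R)/K$, which is \eqref{pair}, and also gives the convex combinations. Theorem~\ref{main} is proved.\hfill$\blacksquare$

\section{Conclusion}
The secure trade-off of \cite{NR} follows from the broadcast \eqref{X} and a count of total storage. The price is a longer file length, which the trade-off does not measure. The scheme of \cite{NR} is binary, while ours uses an extension field and rotations. Any $F$ divisible by $K^2L\lceil\log_2K\rceil$ suffices for the corner points of Theorem~\ref{main}.

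We do not claim that the key memory is optimal. For $L\le n<K$ and fields of characteristic greater than $K$, the Pascal-matrix encoder of \cite[Theorem~1]{FLLK} jointly stores one string for each run of $n$ consecutive users, at cost $n/L$ per string instead of $\lceil n/L\rceil$. Plain copies are already enough for the theorem of \cite{NR}.

\appendices
\section{Proof of Theorem \ref{gap}}\label{app}
The first two pairs are \eqref{pair} with $i=0$ and $i=1$. For the third, Proposition~\ref{store}(a) gives the library to all users with $\lceil K/L\rceil=2$ copies, and Proposition~\ref{avg} applies. These file placements are uncoded, and remain so under memory sharing.

Put $m=K-L$, $\nu=N/K$ and $\beta=m(m+1)/(2K)$. Let $\phi$ be the piecewise linear function through $(0,K)$, $(1,\beta)$ and $(2,0)$ that vanishes on $[2,\infty)$. It is nonincreasing and convex, since $2\beta\le K$.

\emph{Lower bound.} We show that $R^*(M)\ge\phi(M/\nu)$. This is \cite[Theorem~3]{ReK}, and we condense the argument given there, which builds on \cite{WTP}.

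Take a scheme of rate $R$ with uncoded file placement, and fix the server's randomness. Choose a user $u$ and, independently, a vector of distinct demands, both uniformly. For $0\le t<K$, mark the bits of $W_{d_{u+t}}$ that lie in no cache read by any of the users $u,\dots,u+t$. A marked bit read by user $u+t$ must belong to a file earlier in this order. Hence the unmarked bits and the broadcast determine $W_{d_u},W_{d_{u+1}},\dots$ in turn, and at most $RF$ bits are marked.

For each $t$, a given library bit belongs to $W_{d_{u+t}}$ with probability $1/N$, independently of $u$. A bit stored nowhere is thus marked with probability $K/N$. A bit stored in exactly one cache is missed by $m$ consecutive users, and is marked with probability
\[
\frac1N\sum_{t=0}^{m-1}\frac{m-t}{K}=\frac{\beta}{N}.
\]
So a bit stored in $j$ caches is marked with probability at least $\phi(j)/N$. The mean of $j$ over the $NF$ bits is at most $M/\nu$, and Jensen's inequality gives $R\ge\phi(M/\nu)$.

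\emph{Comparison.} As in \cite{NR}, we compare at corner points. Let $C=2(\nu+1)/(\nu-1)$. The function $R_s$ is convex, and $\phi(M/\nu)$ is linear on $[1,\nu]$ and on $[\nu,2\nu]$. It is therefore enough to check $R_s(M)\le C\phi(M/\nu)$ at $M=1,\nu,2\nu$.

At $M=2\nu$ both sides vanish. At $M=1$,
\[
C\phi(1/\nu)\ge CK(1-1/\nu)\ge K=R_s(1).
\]
At $M=\nu$, put $\rho=m^2/K\le2\beta$ and mix $(1,K)$ with $(\nu+\rho/L,\rho)$. The first pair has weight
\[
\theta=\frac{\rho/L}{\nu-1+\rho/L}\le\frac{\rho}{L(\nu-1)}.
\]
Since $K\le2L$,
\[
R_s(\nu)\le\rho+\theta K\le\rho\Big(1+\frac{2}{\nu-1}\Big)\le C\beta=C\phi(1).
\]
Theorem~\ref{gap} follows.\hfill$\blacksquare$

\end{document}
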